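# The Spectrum of Contaminated Data in High Dimensions: A Four Moment Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the variances along the principal components (the population spectrum) when the number $n$ of Gaussian observations is proportional to their dimension, and a constant fraction of them is arbitrarily corrupted. On clean data, every continuous functional of the spectrum can be estimated in polynomial time. We show that contamination draws a line after the *fourth* spectral moment. Functionals of the first four moments can be estimated to any fixed accuracy in polynomial time, at every corruption level below $50\%$. Every other continuous functional is hard for polynomial tests of degree $o(n^{1/3})$, at every positive corruption level. More precisely, we estimate the $k$th moment in time $\exp(n^{(k-4)/(k-2)+o(1)})$ for every $k\ge5$, and prove a low-degree lower bound with the same exponent. The lower bound extends to recovering the principal subspace when its rank is proportional to the dimension.

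**Keywords:** Principal Component Analysis, Spectrum Estimation, Outliers, Sum of Squares, Low-Degree Polynomials

## I. Introduction

Principal Component Analysis (PCA) returns a list of directions and the variance along each. The variances decide how many components to keep, and whether the dimension can be reduced at all. When the number of observations $n$ is comparable to the dimension $m$, the sample eigenvalues give a distorted picture of them. On clean data the distortion can be undone efficiently [2], [3].

Xu, Caramanis and Mannor [1] asked what remains of PCA in this regime when a constant fraction of the points are outliers, drawn from no distribution in particular. They sought a method that is at once tractable, robust and asymptotically accurate. Their algorithm, HR-PCA, treats a fixed, known number of strong components. It avoids estimating the covariance, since the classical robust estimators break down in high dimensions or require combinatorial search.

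This leaves open what a tractable method can learn about the rest of the covariance, and whether combinatorial search is really needed. We answer these questions for the distribution of the eigenvalues.

### The Main Result

Say that a continuous functional of the spectrum has *order* $k$ if the first $k$ spectral moments determine it and the first $k-1$ do not. The order alone governs the cost of estimating the functional to arbitrary accuracy.

| Order | Running time | Lower bound on polynomial degree |
|---|---|---|
| $k\le3$ | polynomial | |
| $k=4$ | polynomial for each fixed accuracy | |
| $5\le k<\infty$ | $\exp(n^{(k-4)/(k-2)+o(1)})$ | $n^{(k-4)/(k-2)}$ |
| $k=\infty$ | $\exp(o(n))$ | $n^{\alpha}$ for every $\alpha<1$ |

The variance carried by the top tenth of the principal components belongs to the last row.

The algorithm tolerates any fraction of malicious outliers below one half. The lower bounds use an arbitrarily small fraction of outliers, chosen without seeing the authentic samples. They are theorems about low-degree polynomial tests. As usual, this is evidence, and not a proof, of hardness for all algorithms.

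### Organization and Notation

Section II reviews earlier work. Section III gives the setup, the algorithm and the theorems, and Section IV treats kernels. The proofs are in Section V, with three technical lemmas proved in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. A scalar subtracted from a tensor is subtracted from every entry. Constants $C,c>0$ may depend on the fixed parameters, but not on $n,m,\Sigma$, the level $\ell$ or the degree $D$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

## II. Relation to Past Work

<u>Spectrum Estimation</u>: El Karoui [2] estimates the spectrum of clean data by inverting the Marchenko–Pastur law. Kong and Valiant [3] estimate its $k$th moment efficiently from the optimal number $O(m^{1-2/k})$ of samples. They average products of inner products around cycles, a statistic also used by Li, Nguyen and Woodruff [4]. We start from the same statistic. A single outlier can ruin its average.

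<u>Robust Covariance Estimation and PCA</u>: Efficient robust covariance estimation began with [5], [6]. At constant corruption, the known guarantees in relative operator norm need about $m^2$ samples [8]. A leading direction can be approximated with nearly linearly many [7]. These results do not give vanishing error for the spectrum when both $n/m$ and the corruption level are fixed. The case $k=2$ of our problem is related to robust testing [12], [13].

<u>Computational Barriers</u>: The lower bounds of [8], [9], [10] hide one direction. This moves the eigenvalue distribution by only $O(1/m)$. Hardt and Moitra [11] give conditional hardness of robust subspace recovery for worst-case inliers. We need to move a constant fraction of the eigenvalues while keeping the authentic samples exactly Gaussian. Moment matching is a classical tool for lower bounds [25]. The new ingredient is a family of mutually dependent outliers that acts like a *negative* number of Gaussian coordinates.

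<u>Certificates for Random Tensors</u>: Turning a sum-of-squares certificate into a robust estimator follows [14]. The closest work on cycle polynomials is [8], which bounds them to certify sparse singular values. Our certificates use the Kikuchi matrices of [15] and the usual Cauchy–Schwarz step for odd orders [16]. Kothari and Xu [17] removed the logarithmic loss for tensors with independent entries. Our tensor has about $n^k$ entries but depends on only $nm$ random numbers, so these norm bounds do not apply to it.

<u>The Low-Degree Model</u>: Failure of all polynomials of degree $D$ is commonly read as evidence that time $\exp(D/\operatorname{polylog}n)$ is necessary [18]. This rule has known exceptions [19], [20]. None of our theorems assumes it.

## III. Certified Cycles: The Algorithm

### A. Problem Setup

- The authentic samples $\mathcal Z=\{\mathbf z_1,\dots,\mathbf z_n\}$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$. The matrix $\Sigma$ is unknown and scaled so that $\Sigma\preceq I$.
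- An adversary who knows $\Sigma$ and $\mathcal Z$ replaces at most $\lambda n$ samples by arbitrary points. We observe the resulting set $\mathcal Y$.
- The *spectrum* $H_\Sigma$ is the empirical distribution of the eigenvalues of $\Sigma$. Its moments are $\mu_k=\frac1m\operatorname{tr}\Sigma^k$.

Up to scaling, this contains the model of [1] with Gaussian signal, where $\Sigma=AA^\top+I$ and outliers are only added.

We wish to estimate $F(H_\Sigma)$, where $F$ is a weakly continuous function of probability measures on $[0,1]$. The *order* of $F$ is the least $k$ such that $F(H)=F(H')$ whenever $H$ and $H'$ share their first $k$ moments. It is infinite if there is no such $k$.

Lower bounds concern a *pair* $(\mathbb Q,\mathbb P)$ of distributions on data sets. Under each, $\Sigma$ has a prescribed spectrum and uniformly random eigenvectors. Under $\mathbb Q$ no point is corrupted. Under $\mathbb P$ there are at most $\lambda n$ outliers, whose positions and values are independent of the authentic samples given $\Sigma$. Let $\mathrm{Adv}_D$ be the least number such that
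$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le \mathrm{Adv}_D\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
for all polynomials $f$ of degree at most $D$ in the data. If $F$ differs on the two spectra, an accurate estimator of $F$ tells $\mathbb P$ from $\mathbb Q$.

#### High Dimensional Setting and Asymptotic Scaling

Our finite-sample results assume only that $n\le\tau m$ for a constant $\tau$. The *proportional regime* is the limit $n/m\to c_1\in(0,\infty)$, with $\lambda$ fixed. In this regime an estimator has *accuracy* $\delta$ if the limit superior of its worst-case expected absolute error is at most $\delta$.

### B. Key Idea and Main Algorithm

Take $k$ disjoint groups of $N=\lfloor n/k\rfloor$ points, and let $\mathbf y_{a,i}$ be point $i$ of group $a$. The *cycle tensor* is
$$T^{\mathcal Y}_{i_1\dots i_k}=\frac1m\langle\mathbf y_{1,i_1},\mathbf y_{2,i_2}\rangle\langle\mathbf y_{2,i_2},\mathbf y_{3,i_3}\rangle\cdots\langle\mathbf y_{k,i_k},\mathbf y_{1,i_1}\rangle .$$
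Before corruption, each entry has mean $\mu_k$. We look for a large part of this tensor that is close to a constant in a computable norm.

Introduce variables $\sigma_{a,i}$ with $\sigma_{a,i}^2=1$. A *pseudo-expectation* of degree $2D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ in these variables, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le D$. Let $\mathcal X_\ell$ be the set of tensors $(\tilde{\mathbb E}\prod_a\sigma_{a,i_a})$ arising from pseudo-expectations of degree $6k\ell$, and put
$$\|T\|_\ell=N^{-k}\max_{w\in\mathcal X_\ell}\langle w,T\rangle .$$

Let $\beta=(1-2\lambda)/4$. Let $\mathcal W$ consist of those $w\in\mathcal X_\ell$ that extend to shorter index sequences so that $w_\emptyset=1$ and, for $1\le a\le k$,
$$0\le w_{i_1\dots i_a}\le w_{i_1\dots i_{a-1}},\qquad \sum_{i_a}w_{i_1\dots i_a}\ge(\tfrac12+\beta)N\,w_{i_1\dots i_{a-1}}. \tag{1}$$

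> **Algorithm 1: Certified Cycles**
>
> **Input:** $\mathcal Y$, $\lambda$, an order $k\ge2$, a level $\ell$.
>
> **Output:** $\hat\mu_k$.
>
> 1. Replace every point with $\|\mathbf y\|^2>4m$ by zero.
> 2. Choose the $k$ groups uniformly at random and form $T^{\mathcal Y}$.
> 3. For each $h\in\{0,\frac1m,\dots,1\}$, compute $\min_{w\in\mathcal W}\|w\circ(T^{\mathcal Y}-h)\|_\ell$ to within $1/m$.
> 4. Output the $h$ with the smallest computed value.

After dualizing the inner maximum, line 3 is a semidefinite program. The running time is $n^{O(k\ell)}\operatorname{poly}(m)$.

#### Intuition on Why The Algorithm Works

The uncorrupted entries fill an unknown box in the tensor, and each has noise of order $m^{k/2-1}$. Efficient methods can locate a box in a noisy $k$-tensor when the signal-to-noise ratio per entry is at least about $n^{-k/4}$. For $n\asymp m$ this says $k\le4$. A larger level $\ell$ trades time for a weaker requirement. The precise tradeoff is
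$$\epsilon_k(\ell)\triangleq\frac{\sqrt\ell}{m}\Big(\frac{m^2}{n\ell}\Big)^{k/4}.$$

**Theorem 1 (Finite Sample Performance).** *Let $k\ge2$, $\lambda<1/2$, $n\le\tau m$ and $1\le\ell\le n/(4k)$. For every $\Sigma$ and every adversary,*
$$\mathbb E|\hat\mu_k-\mu_k|\le C(\log n)^C\epsilon_k(\ell).$$
*In the proportional regime with $\ell$ fixed, $\hat\mu_4$ has accuracy $C/\sqrt\ell$.*

**Theorem 2 (Finite Sample Lower Bound).** *Fix $k\ge2$ and $\lambda,\tau,\gamma>0$. There is $c>0$ such that, whenever $1/c\le n\le\tau m$ and $1\le D\le cn$, some pair has $\mathrm{Adv}_D\le\gamma$ and has values of $\mu_k$ that differ by at least $c\min\{1,\epsilon_k(D)\}$.*

Put $\alpha_k=(k-4)/(k-2)$. For $k\ge3$, in the proportional regime,
$$\epsilon_k(\ell)\asymp(n^{\alpha_k}/\ell)^{(k-2)/4}. \tag{2}$$

**Theorem 3 (Four Moment Theorem).** *Consider the proportional regime with $0<\lambda<1/2$, and let $F$ be continuous.*

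*(a) If $F$ has order at most $4$, every accuracy $\delta>0$ is attainable in polynomial time.*

*(b) If $F$ has finite order $k\ge5$, every accuracy $\delta>0$ is attainable in time $\exp(n^{\alpha_k}(\log n)^C)$.*

*(c) If $F$ has order at least $k\ge5$, possibly infinite, there are pairs whose values of $F$ stay a positive distance apart, while $\mathrm{Adv}_D\to0$ for every $D=o(n^{\alpha_k})$.*

The last theorem concerns the directions. In the model $\mathbf z=A\mathbf x+\varsigma\mathbf n$, with $\mathbf x\sim\mathcal N(0,I_d)$ and $\mathbf n\sim\mathcal N(0,I_m)$, the Expressed Variance [1] of a rank-$d$ orthogonal projection $P$ is $\mathrm{E.V.}=\operatorname{tr}(PAA^\top)/\operatorname{tr}(AA^\top)$.

**Theorem 4 (Expressed Variance at Proportional Rank).** *In the proportional regime, let $d/m\to\rho\in(0,\min\{1,c_1\})$, and let $\varsigma\to0$ at any rate. For all $\lambda>0$ and $\alpha<1$ there are pairs with $\mathrm{Adv}_{n^\alpha}\to0$ such that:*

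- *under $\mathbb P$ the authentic samples follow this model, and $A$ has all singular values in $[1/2,1]$;*
- *any algorithm with $\mathrm{E.V.}\to1$ in probability under $\mathbb P$ yields, in polynomial additional time, a test of $\mathbb P$ against $\mathbb Q$ with vanishing errors.*

**Remark 1.** For $k=2,3$, level $\ell=1$ already gives vanishing error in the proportional regime. The fourth moment is critical. Accuracy $\delta$ is attained in time $n^{O(1/\delta^2)}$, and Theorem 2 gives a matching degree $\Omega(1/\delta^2)$.

**Remark 2.** The normalized variance in the top $\rho m$ components is $F_\rho(H)=\min_s\{\rho s+\int(x-s)^+dH\}$, for $0<\rho<1$. It has infinite order. Indeed, let $g$ be the residual of $(x-1+\rho)^+$ after projection in $L^2[0,1]$ onto polynomials of degree at most $k$. For small $\delta>0$, the density $1-\delta g$ shares $k$ moments with the uniform density and has smaller $F_\rho$.

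**Remark 3.** The obstacle in Theorem 3(c) is not statistical. By Stone–Weierstrass, every continuous $F$ is uniformly close to one of finite order. Part (b) then attains any fixed accuracy in time $\exp(o(n))$.

## IV. Kernelization

Algorithm 1 uses only inner products, so it can be run on a kernel matrix. The proof of Theorem 1 uses the dimension only through $\operatorname{tr}\Sigma\le m$. The theorem therefore holds for centered Gaussian features in any separable Hilbert space, with $\Sigma\preceq I$ and with $m$ a known integer bound on the trace.

## V. Proof of the Main Result

The proof has four steps.

1. The uncorrupted tensor $T^{\mathcal Z}$ is close to $\mu_k$ in $\|\cdot\|_\ell$. We (a) reduce to cycles of independent Gaussian matrices, (b) bound even cycles, (c) bound odd cycles, and (d) remove the logarithm for the four-cycle.
2. Any weights in $\mathcal W$ overlap the uncorrupted box. This gives Theorem 1.
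3. Two spectra that share $k-1$ moments can be disguised as each other. We (a) construct the outliers and (b) bound the advantage.
4. Suitable choices of spectra give Theorems 2–4.

We use three standard Gaussian facts.

**(G1)** Let $G$ be an $a\times b$ standard Gaussian matrix. If $a\ge b$, all its singular values lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [22]. For any $a,b$ and $\Sigma\preceq I$, Chevet's inequality gives $\mathbb E\|G\Sigma^{1/2}\|\le\sqrt a+\sqrt{\operatorname{tr}\Sigma}$.

**(G2)** For a smooth function $f$ of a standard Gaussian vector and $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f\|\,\big\|_{L^p}$ [23].

**(G3)** For a bilinear map $B$ into a seminormed space and independent standard Gaussian vectors $g,g'$,
$$\mathbb E\|B(g,g)-\mathbb EB(g,g)\|\le2\,\mathbb E\|B(g,g')\|.$$
To see this, replace the mean by $B(g',g')$ using Jensen's inequality, and change variables to $(g\pm g')/\sqrt2$.

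### A. Step 1a

Identify an $r$-tensor $T$ with the polynomial $\sum T_{i_1\dots i_r}\prod_a\sigma_{a,i_a}$. For a polynomial $f$, let $\operatorname{val}(f)=\max|\tilde{\mathbb E}f|$ over pseudo-expectations of degree $4k\ell$. This is a seminorm. For independent $N\times N$ standard Gaussian matrices $\xi^a$, define
$$(\Xi_r)_{i_1\dots i_r}=\xi^1_{i_1i_2}\xi^2_{i_2i_3}\cdots\xi^r_{i_ri_1}.$$

**Lemma 1.**
$$\mathbb E\|T^{\mathcal Z}-\mu_k\|_\ell\le Cm^{-1/2}+C\sum_{r=2}^k m^{r/2-1}N^{-r}\,\mathbb E\operatorname{val}(\Xi_r).$$

*Proof.* Write $\mathbf z_{a,i}=\Sigma^{1/2}\mathbf g_{a,i}$ and $E_{a,i}=\mathbf g_{a,i}\mathbf g_{a,i}^\top-I$. The entries of $T^{\mathcal Z}$ are $\frac1m\operatorname{tr}\prod_a(I+E_{a,i_a})\Sigma$. Hence $T^{\mathcal Z}-\mu_k$ is a sum, over nonempty $J\subseteq[k]$, of tensors
$$\frac1m\operatorname{tr}\prod_{a\in J}E_{a,i_a}\Sigma^{e_a},\qquad e_a\ge1 .$$

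Such a tensor depends on only $r=|J|$ indices. Its norm $\|\cdot\|_\ell$ is at most $N^{-r}$ times its value as an $r$-tensor. Indeed, each choice of the other indices multiplies the polynomial by a monomial $\chi$ in the other variables. Absorb $\chi$ by substituting $\sigma_{a,i}\mapsto\chi\sigma_{a,i}$ for one $a\in J$ and all $i$. Since $\chi^2=1$, this raises degrees by less than $k$.

If $r=1$, each entry has expected absolute value at most $\sqrt{2/m}$.

If $r\ge2$, number the groups in $J$ cyclically and apply (G3) to each. At the cost of a factor $2^r$, this replaces $E_{a,i}$ by $\mathbf g_{a,i}\mathbf g_{a,i}'^\top$. The entries become $\frac1m\prod_a(G'_a\Sigma^{e_a}G_{a+1}^\top)_{i_ai_{a+1}}$, with all $G_a,G_a'$ independent.

Given the $G_a$, these $r$ matrices are independent. Their rows are independent Gaussians with covariance at most $\|G_{a+1}\Sigma^{1/2}\|^2I$. Adding independent centered Gaussian noise turns them into $\|G_{a+1}\Sigma^{1/2}\|\,\xi^a$. By multilinearity and Jensen's inequality, this can only increase the expected value. Finally, $\mathbb E\prod_a\|G_a\Sigma^{1/2}\|\le Cm^{r/2}$ by (G1). ∎

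### B. Step 1b

Note that $\ell\le N/2$. For $u\in[N]$, let $R_u$ be the $0/1$ matrix with rows indexed by $\ell$-subsets $I$ of $[N]$ and columns by $(\ell-1)$-subsets $J$, having a one exactly when $I=J\cup\{u\}$. Then $\sum_uR_uR_u^\top=\ell I$.

Let $\phi_j(\sigma)=\binom Nj^{-1/2}(\prod_{i\in I}\sigma_i)_{|I|=j}$. This is a unit vector, and
$$\phi_\ell^\top R_u\phi_{\ell-1}=\frac{\sqrt{\ell(N-\ell+1)}}N\,\sigma_u. \tag{3}$$

For an $r$-tensor $T$, define $M(T)=\sum T_{i_1\dots i_r}R_{i_1}\otimes R_{i_2}^\top\otimes R_{i_3}\otimes\cdots$, with alternating transposes. For any matrix $M$, the quadratic form $\|M\|(\|\mathbf a\|^2+\|\mathbf b\|^2)\pm2\mathbf a^\top M\mathbf b$ is a sum of squares. Taking $\mathbf a,\mathbf b$ to be tensor products of the vectors $\phi$, we get from (3)
$$\operatorname{val}(T)\le(2N/\ell)^{r/2}\|M(T)\|. \tag{4}$$

Let $p=\lceil\ell\log N\rceil$. For a pairing $\pi$ of $[2p]$ and $\mathbf u\in[N]^{2p}$, let $\delta_\pi(\mathbf u)$ indicate that $\mathbf u$ is constant on each pair. Define a matrix indexed by pairings:
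$$\Phi_+(\pi,\pi')=\sum_{\mathbf u}\delta_\pi(\mathbf u)\delta_{\pi'}(\mathbf u)\operatorname{tr}\big(R_{u_1}R_{u_2}^\top\cdots R_{u_{2p-1}}R_{u_{2p}}^\top\big).$$
Define $\Phi_-$ in the same way with $R$ and $R^\top$ exchanged. Let $c(\pi)$ count the pairs whose smaller element is even, and put
$$\omega=\frac{N+2p}{\ell+2p},\qquad\Lambda=\operatorname{diag}\big(\omega^{c(\pi)-p/2}\big),\qquad\Gamma=N^\ell\big[(N+2p)(\ell+2p)\big]^{p/2}.$$

**Lemma 2.** $\Phi_\pm=\Lambda^{\pm1/2}\tilde\Phi_\pm\Lambda^{\pm1/2}$, *where* $\|\tilde\Phi_\pm\|\le\Gamma$.

*Proof.* A symmetric matrix with nonnegative entries lies, in the semidefinite order, between plus and minus the diagonal matrix of its row sums. It therefore suffices to show that row $\pi$ of $\Phi_\pm$ sums to at most $\Gamma\Lambda_{\pi\pi}^{\pm1}$.

The trace in $\Phi_+$ counts closed walks that start at an $\ell$-set, delete $u_s$ at odd times $s$, and insert $u_s$ at even times. Summing over $\pi'$ gives a walk the weight $\prod_u(2r_u-1)!!$, where $r_u$ is the number of pairs of $\pi$ with label $u$.

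Choose the starting set, in at most $N^\ell$ ways, and then choose labels in time order. A label is chosen only when a pair opens. There are at most $\ell$ options at an odd time and at most $N$ at an even time. A label already given to $j$ pairs multiplies the weight by $2j+1$. The options thus have total weight at most $\ell+2p$ or $N+2p$, respectively. So the row sum is at most
$$N^\ell(N+2p)^{c(\pi)}(\ell+2p)^{p-c(\pi)}=\Gamma\Lambda_{\pi\pi}.$$
For $\Phi_-$ the parities are reversed. ∎

**Lemma 3.** *For even $r\le k$, $\ \mathbb E\operatorname{val}(\Xi_r)\lesssim N^{3r/4}\ell^{1/2-r/4}$.*

*Proof.* Let $M=M(\Xi_r)$. Wick's formula introduces one pairing for each $\xi^a$, and the trace factors over the $r$ tensor positions. Position $a$ sees only the pairings of $\xi^{a-1}$ and $\xi^a$. The powers of $\Lambda$ cancel around the cycle, and there are at most $(2p)^p$ pairings. Hence
$$\mathbb E\operatorname{tr}(MM^\top)^p=\operatorname{tr}(\Phi_+\Phi_-)^{r/2}=\operatorname{tr}(\tilde\Phi_+\tilde\Phi_-)^{r/2}\le(2p)^p\Gamma^r.$$
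Since $\Gamma^{1/2p}\lesssim(N\ell)^{1/4}$, we obtain $\mathbb E\|M\|\lesssim\sqrt\ell\,(N\ell)^{r/4}$. Now apply (4). ∎

### C. Step 1c

Transposes cannot alternate around an odd cycle. We remove one index by Cauchy–Schwarz and apply Lemma 2 to the two resulting paths. The details are in Appendix A.

**Lemma 4.** *The bound of Lemma 3 also holds for odd $r$ with $3\le r\le k$.*

### D. Step 1d

For the four-cycle a logarithmic loss would cost us polynomial time. We avoid it by raising only two of the four indices to level $\ell$, and using the following bound from Appendix B.

**Lemma 5.** *Let $X=\sum_{i,j}\xi_{ij}\,\mathbf e_i\mathbf e_j^\top\otimes B_{ij}$ have $n_X\ge2$ rows, where the $\xi_{ij}$ are independent standard Gaussians. Put $K=\max_{i,j}\|B_{ij}\|$ and*
$$V^2=\max\Big\{\max_i\Big\|\sum_jB_{ij}B_{ij}^\top\Big\|,\ \max_j\Big\|\sum_iB_{ij}^\top B_{ij}\Big\|\Big\}.$$
*Then $\mathbb E\|X\|\le C(V+K\sqrt{\log n_X})$.*

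**Lemma 6.** *For fixed $\ell$ and all large $N$, $\ \mathbb E\operatorname{val}(\Xi_4)\le CN^3/\sqrt\ell$.*

*Proof.* Form $X$ with $\xi=\xi^1$ and
$$B_{ij}=\sum_{u,v}\xi^2_{ju}\xi^3_{uv}\xi^4_{vi}\,R_u\otimes R_v^\top .$$
The argument for (4), with the unit vectors $\sigma_1/\sqrt N$ and $\sigma_2/\sqrt N$ in the first position, gives $\operatorname{val}(\Xi_4)\le(2N^2/\ell)\|X\|$. We show that $\mathbb E\|X\|\le CN\sqrt\ell$.

For fixed $i$, put $\mathbf f_u=(\xi^3_{uv}\xi^4_{vi})_{v\le N}$. Consider the event that:

- $\xi^2,\xi^3,\xi^4$ have norms at most $3\sqrt N$ and entries at most $\log N$ in absolute value;
- $\|\mathbf f_u\|^2\le2N$ and $|\langle\mathbf f_u,\mathbf f_{u'}\rangle|\le N^{3/4}$ for all $i$ and $u\ne u'$;
- the same bounds hold, for all $j$, for the vectors $(\xi^2_{ju}\xi^3_{uv})_{u\le N}$ indexed by $v$.

These inner products are sums of i.i.d. variables with all moments finite. The event therefore fails with probability smaller than any power of $N$. As $\mathbb E\|X\|^2$ is polynomial in $N$, we may assume that it holds.

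For any matrix $Q$, the sum $\sum Q_{uv}R_u\otimes R_v^\top$ is the product of the block row $(R_u\otimes I)_u$, the matrix $Q\otimes I$, and the block column $(I\otimes R_v^\top)_v$. Its norm is thus at most $\ell\|Q\|$. Hence $K\le3\ell\sqrt N\log^2N$, and $K\sqrt{\log n_X}=o(N)$.

Next put $P_u=\sum_v(\mathbf f_u)_vR_v$. Then
$$\sum_jB_{ij}B_{ij}^\top\preceq\|\xi^2\|^2\sum_uR_uR_u^\top\otimes P_u^\top P_u .$$
The last sum is block diagonal. Its block at an $\ell$-set $I$ is $\sum_{v,v'}Q_{vv'}R_v^\top R_{v'}$, where now $Q=\sum_{u\in I}\mathbf f_u\mathbf f_u^\top$. This $Q$ has rank at most $\ell$, and norm at most $2N+\ell N^{3/4}\le3N$.

Let $\bar R_v$ be the matrices of level $\ell-1$, taken to be zero if $\ell=1$. We have $R_v^\top R_v\preceq I$, and $R_v^\top R_{v'}=\bar R_{v'}\bar R_v^\top$ for $v\ne v'$. The block therefore has norm at most $\operatorname{tr}Q+(\ell-1)\|Q\|\le6\ell N$.

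The same argument applies to $\sum_iB_{ij}^\top B_{ij}$. Thus $V^2\le54\,\ell N^2$, and Lemma 5 finishes the proof. ∎

### E. Step 2

*Proof of Theorem 1.* Let $\mathcal E=\|T^{\mathcal Z}-\mu_k\|_\ell$. By Lemmas 3 and 4, term $r$ of Lemma 1 is $\lesssim\epsilon_r(\ell)$. We have $\epsilon_2(\ell)=n^{-1/2}$. Also $\epsilon_r(\ell)\le C\epsilon_k(\ell)$ for $r\le k$, because $m^2/(n\ell)\ge\tau^{-2}$. Hence $\mathbb E\mathcal E\lesssim\epsilon_k(\ell)$.

For $k=4$ and fixed $\ell$ in the proportional regime, the terms $r\le3$ tend to zero. Lemma 6 then gives $\limsup\mathbb E\mathcal E\le C/\sqrt\ell$.

Except with probability $Ce^{-cn}$, line 1 changes no authentic sample, and every group contains at least $(\frac12+\beta)N$ unaltered points. This follows from Gaussian concentration and Hoeffding's inequality for sampling without replacement. Let $s$ be the indicator tensor of the tuples of unaltered points, so that $s\circ T^{\mathcal Y}=s\circ T^{\mathcal Z}$.

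The tensor $s$ is an average of rank-one sign tensors, and it satisfies (1). So $s\in\mathcal W$. Changing the signs of variables preserves $\mathcal X_\ell$, so $\|s\circ T\|_\ell\le\|T\|_\ell$ for all $T$. The all-ones tensor has norm one. Trying $w=s$ at the grid point nearest $\mu_k$, we see that the output satisfies
$$\|w\circ(T^{\mathcal Y}-\hat\mu_k)\|_\ell\le\mathcal E+3/m\qquad\text{for some }w\in\mathcal W.$$

By (1), summing $w_{i_1\dots i_a}$ over the unaltered $i_a$ gives at least $2\beta N\,w_{i_1\dots i_{a-1}}$. Thus $\langle s,w\rangle\ge(2\beta N)^k$, and
$$(2\beta N)^k|\hat\mu_k-\mu_k|\le|\langle w,s\circ(T^{\mathcal Z}-\mu_k)\rangle|+|\langle s,w\circ(T^{\mathcal Y}-\hat\mu_k)\rangle|\le N^k(2\mathcal E+3/m).$$
Take expectations, noting that the error never exceeds one. ∎

### F. Step 3a

Fix an integer $L\ge2$ and put $x_0=1-1/L$. Let $m_0(x)$ and $m_1(x)$ be the multiplicities of the eigenvalue $x\in[0,1]$ under $\mathbb Q$ and $\mathbb P$. Write $\nu=m_1-m_0$, so that $\sum_x\nu(x)=0$. Step 3 proves the following.

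**Theorem 5.** *Suppose that*

*(I) $m_0(x_0)\ge\theta m$;*

*(II) if $\nu(x)<0$ and $x\ne x_0$, then $x>x_0$, $\nu(x)$ is even, and $m_1(x)\ge\lceil n/L\rceil$;*

*(III) $|\sum_x\nu(x)x^r|\le2k$ for $1\le r<k$, and $\sum_x|\nu(x)|\le\eta m$.*

*Then there is a pair with these spectra and at most $\lceil n/L\rceil$ outliers such that, for $D\le\min\{n,\theta m/2,\eta^2m^2\}$,*
$$\mathrm{Adv}_D^2\le\sum_{q=1}^D\big(C\eta/\epsilon_k(q)\big)^{2q/k},\qquad C=C(k,L,\theta).$$

The *transform* of a random positive semidefinite matrix $W$ is $\mathbb E\exp(-\frac12\operatorname{tr}\Theta W)$. A Gaussian column of covariance $K$ contributes a factor $\det(I+K\Theta)^{-1/2}$ to the transform of a Gram matrix. The next lemma, proved in Appendix C, allows an exponent of the opposite sign.

**Lemma 7.** *Let $0\le b\le x$ with $x>0$, and let $j\ge0$ and $a\ge v$ be integers. Some random $v\times v$ positive semidefinite matrix, with all moments finite, has transform*
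$$\det(I+x\Theta)^{-(a+2j)/2}\det(I+b\Theta)^{j}.$$

We now build the $n\times m$ data matrix $Y$ under $\mathbb P$. Divide the rows into consecutive blocks of $L$, padding the last block with fictitious rows. In each block choose one row independently and uniformly. The real rows chosen form the outlier set $O$, and the other real rows form $S$. Let $\Delta$ be diagonal, with entries $1$ on $S$ and $1-L$ on $O$. Each entry has mean zero.

Put $b(x)=(L-1)(1-x)$. For each eigenvalue $x$, independently, create $m_1(x)$ columns. Their entries in $S$ are independent $\mathcal N(0,x)$. Their entries in $O$ form an independent matrix whose Gram matrix has transform
$$\det(I+x\Theta)^{-m_0(x)/2}\det(I+b(x)\Theta)^{-\nu(x)/2}. \tag{5}$$

Such a matrix exists. If $\nu(x)\ge0$, use Gaussian columns of variances $x$ and $b(x)$. Gaussian columns also serve for $x=x_0$, since $b(x_0)=x_0$. In the remaining case (II) gives $b(x)\le x$, and Lemma 7 applies with $a=m_1(x)$. We then use the square root of the Gram matrix, padded with zero columns.

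Finally, multiply $Y$ on the right by a Haar orthogonal matrix. The rows in $S$ are exactly independent Gaussian samples with the required spectrum. Under $\mathbb Q$ we take $m_0(x)$ Gaussian columns of variance $x$ for each $x$, and rotate likewise.

**Lemma 8.** *Let $W=YY^\top$ and $U=(I+x_0\Theta)^{-1}-I$, for small $\Theta\succeq0$. Given $\Delta$, the transform of $W$ under $\mathbb P$ equals its transform under $\mathbb Q$ times*
$$\psi_\Delta(U)=\exp\Big(\sum_{r\ge1}\frac{a_r}{2r}\operatorname{tr}(\Delta U)^r\Big),\qquad a_r=\sum_x\nu(x)\Big(\frac x{x_0}-1\Big)^r .$$

*Proof.* Consider the columns belonging to $x$. Integrating out their entries in $S$ gives $\det(I+x\Theta_{SS})^{-m_1(x)/2}$, times (5) evaluated at
$$\Theta'=\Theta_{OO}-x\Theta_{OS}(I+x\Theta_{SS})^{-1}\Theta_{SO}.$$
For every $b$, Schur's formula gives
$$\det(I+x\Theta_{SS})\det(I+b\Theta')=\det\big(I+\operatorname{diag}(xI_S,bI_O)\Theta\big).$$
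For $b=b(x)$, the diagonal matrix equals $K_x=x_0I+(x-x_0)\Delta$. These columns therefore contribute
$$\det(I+x\Theta)^{-m_0(x)/2}\det(I+K_x\Theta)^{-\nu(x)/2}.$$

The first factors multiply to the transform under $\mathbb Q$. In the second, write
$$\det(I+K_x\Theta)=\det(I+x_0\Theta)\det\big(I-(x/x_0-1)\Delta U\big).$$
The powers of $\det(I+x_0\Theta)$ cancel because $\sum_x\nu(x)=0$. Expanding the logarithms gives the claim. ∎

By (III), $|a_r|\le C$ for $r<k$, and $|a_r|\le\eta m$ for all $r$. Up to bounded coefficients, the hidden labels $\Delta$ thus enter only through cycles of length at least $k$.

### G. Step 3b

*Proof of Theorem 5.* Let $f$ have degree at most $D$. Averaging it over the right rotation gives an invariant polynomial. By the first fundamental theorem of invariant theory, this is a polynomial $\bar f(W)$ of degree at most $D$. It has the same two means as $f$, and no larger variance under $\mathbb Q$.

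Let $\Psi_q(U)=\langle\mathbf B_q,U^{\otimes q}\rangle$ be the degree-$q$ part of $\mathbb E_\Delta\psi_\Delta(U)$. Here $\mathbf B_q$ is a symmetric tensor over the Euclidean space of symmetric matrices. Under $\mathbb Q$, before the rotation, $Y$ has $m_*=m_0(x_0)$ columns $\sqrt{x_0}\,\mathbf g_c$. Put $E_c=\mathbf g_c\mathbf g_c^\top-I$ and
$$\mathcal L=\sum_{q=0}^D\binom{m_*}q^{-1}\sum_{c_1<\dots<c_q}\langle\mathbf B_q,E_{c_1}\otimes\cdots\otimes E_{c_q}\rangle .$$

Tilting $\mathbb Q$ by $\exp(-\frac12\operatorname{tr}\Theta W)$ keeps the $E_c$ independent and gives them mean $U$. The tilted mean of $\mathcal L$ is therefore $\sum_{q\le D}\Psi_q(U)$. Since $U=O(\Theta)$, comparing Taylor coefficients in $\Theta$ with Lemma 8 shows that $\mathbb E_{\mathbb P}\bar f=\mathbb E_{\mathbb Q}[\bar f\mathcal L]$. Hence $\mathrm{Adv}_D^2\le\operatorname{Var}_{\mathbb Q}\mathcal L$.

Let $Z$ be a symmetric matrix whose coordinates in the usual orthonormal basis are independent standard complex Gaussians. Distinct monomials in $Z$ are orthogonal, and $\mathbb E|\Psi_q(Z)|^2=q!\,\|\mathbf B_q\|_F^2$. The summands of $\mathcal L$ are orthogonal, and each $E_c$ has covariance twice the identity. Thus
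$$\mathrm{Adv}_D^2\le\sum_{q=1}^D\binom{m_*}q^{-1}2^q\|\mathbf B_q\|_F^2\le\sum_{q=1}^D\Big(\frac4{\theta m}\Big)^q\,\mathbb E|\Psi_q(Z)|^2. \tag{6}$$

Consider a degree-$q$ monomial of $\psi_I$. Each index $i$ occurs in it an even number $2d_i$ of times, with $\sum_id_i=q$. Its coefficient in $\Psi_q$ is its coefficient in $\psi_I$ times $\mathbb E\prod_i\Delta_{ii}^{d_i}$. This factor is at most $L^q$ in absolute value. It vanishes if the $d_i$ sum to one on some block.

Every surviving monomial therefore involves at most $q/2$ blocks. There are at most $(2en/q)^{q/2}$ such sets of blocks, so
$$\mathbb E|\Psi_q(Z)|^2\le L^{2q}(2en/q)^{q/2}\max_{v\le Lq}\ \mathbb E\big|[\psi_I]_q(Z_v)\big|^2. \tag{7}$$
Here $[\,\cdot\,]_q$ denotes the degree-$q$ part, and $Z_v$ is a $v\times v$ principal submatrix of $Z$.

The variable $\operatorname{tr}Z_v^r$ has mean zero, by invariance under $Z\mapsto e^{it}Z$. Its gradient has norm at most $Cr\sqrt v\,\|Z_v\|^{r-1}$. By (G1), the $L^{2q}$ norm of $\|Z_v\|$ is at most $C\sqrt q$. So for $r\le q$, (G2) gives
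$$\|\operatorname{tr}Z_v^r\|_{L^{2q/r}}\le r\sqrt q\,(C\sqrt q)^r.$$
Expand the exponential defining $\psi_I$, and apply Hölder's inequality to each product of traces of total degree $q$. For every $y\in(0,1)$ we get
$$\big\|[\psi_I]_q(Z_v)\big\|_{L^2}\le(C\sqrt q)^q\,y^{-q}\exp\Big(\sqrt q\sum_r|a_r|y^r\Big).$$

Take $y=\frac12\big(\sqrt q/(\eta m)\big)^{1/k}$, which is at most $\frac12$. The argument of the exponential is then at most $Cq$. By (7), term $q$ of (6) is at most
$$\Big[C\,\frac{\sqrt{nq}}m\Big(\frac{\eta m}{\sqrt q}\Big)^{2/k}\Big]^q=C^q\big(\eta/\epsilon_k(q)\big)^{2q/k}.\qquad∎$$

### H. Step 4

Call $x_j=x_0+j/(kL)$, for $0\le j\le k$, the *nodes*.

*Proof of Theorem 2.* Choose $L$ so that $\lceil n/L\rceil\le\min\{\lambda n,m/(4k)\}$ for large $n$. Let $m_0$ be spread as evenly as possible over the nodes. For a small constant $c'$, put
$$\eta=c'\min\{1,\epsilon_k(D)\},\qquad h=\lfloor\eta m/2^{k+1}\rfloor,\qquad \nu(x_j)=2h(-1)^j\binom kj .$$
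This finite difference annihilates polynomials of degree below $k$, and it changes $\mu_k$ by $2h\,k!\,(kL)^{-k}/m$ in absolute value. Conditions (I)–(III) hold.

Since $\epsilon_k(D)$ is at least a constant times $n^{-1/2}$, the quantity $\eta m$ is at least a constant times $\sqrt n$. For small $c$ we therefore have $h\ge1$, and $D$ lies in the range of Theorem 5. As $\epsilon_k$ is nonincreasing, $\mathrm{Adv}_D^2\le\sum_{q\ge1}(Cc')^{2q/k}$. This is at most $\gamma^2$ for small $c'$. ∎

The remaining proofs use one operation. Let $l_0,\dots,l_{k-1}$ be the Lagrange polynomials of $x_0,\dots,x_{k-1}$. For a finite measure $H$, put
$$\Pi H=\sum_{j<k}\Big(\int l_j\,dH\Big)\delta_{x_j}.$$
This signed measure shares the moments of orders $0,\dots,k-1$ with $H$, and depends only on them.

**Lemma 9.** *Fix $k\ge5$, $L$ and $\theta$. There is $\zeta>0$ such that the following holds in the proportional regime. Suppose $m_1(x_j)\ge2\theta m\ge\lceil n/L\rceil$ for all $j<k$. Let $\mathcal R\le m_1$ be the counting measure of at most $\zeta m$ of the eigenvalues. Then there are pairs with at most $\lceil n/L\rceil$ outliers in which $m_0=m_1-\mathcal R+\Pi\mathcal R$, up to $O(1)$ changes at the nodes, and $\mathrm{Adv}_D\to0$ for $D=o(n^{\alpha_k})$.*

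*Proof.* Obtain $\nu$ from $\mathcal R-\Pi\mathcal R$ by rounding its masses at $x_1,\dots,x_{k-1}$ to the nearest even integers, and adjusting the mass at $x_0$ to keep the total zero. Then $\nu\ge0$ away from these nodes. For small $\zeta$ and large $m$, $|\nu(x_j)|\le\theta m$ at each of them. Hence $m_0=m_1-\nu\ge0$, and (I)–(III) hold with $\eta=2$. Apply Theorem 5 and (2). ∎

*Proof of Theorem 3.* If $F$ has finite order $k$, compactness makes it a continuous function of $(\mu_1,\dots,\mu_k)$. It is therefore within $\delta/2$ of a polynomial in these moments, and it suffices to estimate each of them.

The median of the numbers $\|\mathbf y_i\|^2/m$, clipped to $[0,1]$, estimates $\mu_1$ consistently, by Chebyshev's inequality and $\lambda<1/2$. For the other moments use Theorem 1. A large constant $\ell$ proves (a). By (2), the choice $\ell=\lceil n^{\alpha_k}(\log n)^C\rceil$ proves (b).

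For (c), take $H,H'$ with the same first $k-1$ moments and $F(H)\ne F(H')$. By uniform continuity there is $\vartheta>0$ such that
$$F\big((1-\vartheta)H+\vartheta\Upsilon\big)\ne F\big((1-\vartheta)H'+\vartheta\Upsilon\big)$$
for every probability measure $\Upsilon$. Put $\theta=\vartheta/(3k)$, and choose $L$ so that $\lceil n/L\rceil\le\min\{\lambda n,2\theta m\}$ for large $n$. Let $\Upsilon$ be uniform on $x_0,\dots,x_{k-1}$, and define
$$H_s=(1-\vartheta)\big[(1-s)H+sH'\big]+\vartheta\Upsilon .$$

Take $\zeta$ from Lemma 9, with $1/\zeta$ an integer. Since $F(H_0)\ne F(H_1)$, some $s\in\{0,\zeta,\dots,1-\zeta\}$ has $F(H_s)\ne F(H_{s+\zeta})$. Because $\Pi H=\Pi H'$,
$$H_s-(1-\vartheta)\zeta(H-\Pi H)=H_{s+\zeta}-(1-\vartheta)\zeta(H'-\Pi H')\triangleq H_* .$$

Approximate each component of these mixtures by atoms of mass $1/m$. Lemma 9 gives two sequences of pairs, with limiting spectra $(H_*,H_s)$ and $(H_*,H_{s+\zeta})$. The value $F(H_*)$ differs from at least one of $F(H_s)$ and $F(H_{s+\zeta})$, and that sequence proves (c). ∎

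*Proof of Theorem 4.* Choose $k\ge5$ with $\alpha_k>\alpha$, and choose $\rho'$ with $\rho<\rho'<\min\{1,c_1\}$. Put $\theta=\rho/(3k)$ and $t=n-\lceil n/L\rceil$.

Take $L$ so large that $\lceil n/L\rceil\le\min\{\lambda n,2\theta m\}$, and that, with probability tending to one, every $t$ rows of an $n\times\lceil\rho'm\rceil$ standard Gaussian matrix have least singular value at least $c\sqrt n$. This is possible by (G1) and a union bound, since $\frac1n\log\binom nt$ can be made arbitrarily small.

Let $m_1$ spread $d$ eigenvalues evenly over $x_0,\dots,x_{k-1}$ and place the rest at $\varsigma^2$. For large $n$ this is the spectrum of $AA^\top+\varsigma^2I$ with $A$ as required. Apply Lemma 9 with $\mathcal R$ consisting of $\lfloor\zeta m\rfloor$ copies of $\varsigma^2$, where we may assume $\zeta<\rho'-\rho$.

Given the algorithm's output $P$, compute the sum of the $t$ smallest values of $\|(I-P)\mathbf y_i\|^2$. Under $\mathbb P$, the authentic samples show that this is at most
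$$2\Big\|\sum_i\mathbf x_i\mathbf x_i^\top\Big\|\,(1-\mathrm{E.V.})\operatorname{tr}(AA^\top)+2\varsigma^2\sum_i\|\mathbf n_i\|^2,$$
which is $o(nm)$ in probability.

Under $\mathbb Q$ the covariance has $d+\lfloor\zeta m\rfloor$ eigenvalues that are at least $1/2$. With high probability, every $t$ rows of $Y$ then have that many singular values of size at least $c\sqrt{n/2}$. By the Eckart–Young theorem, the sum is at least $\lfloor\zeta m\rfloor c^2n/2$ for every $P$ of rank $d$. Thresholding at half this value gives the test. ∎

## VI. Concluding Remarks

We studied the spectrum of high-dimensional data with a constant fraction of arbitrary outliers. Within the low-degree model, the exponent of the cost is now determined for every continuous functional. Polynomial time suffices for the functionals of four moments, and all other functionals are hard. The same construction obstructs exact recovery of a principal subspace of proportional rank, however weak the noise.

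Three questions remain. The first is whether the lower bounds follow by reduction from a standard hardness assumption. The second is whether higher moments become tractable when the outliers are i.i.d., since ours depend on one another. The third is to extend Theorem 1 beyond Gaussian samples.

## Appendix: The Details from Section V

### A. Proof of Lemma 4

Let $D_a=\operatorname{diag}(\sigma_a)$. Then $\Xi_r=\sum_i\sigma_{r,i}T_i$, where
$$T_i=\mathbf e_i^\top\xi^rD_1\xi^1D_2\cdots D_{r-1}\xi^{r-1}\mathbf e_i .$$
Cauchy–Schwarz for pseudo-expectations gives $\operatorname{val}(\Xi_r)^2\le N\operatorname{val}(\sum_iT_i^2)$.

Apply (G3) to $\xi^1,\dots,\xi^r$ in turn. As a function of the current matrix $\xi$, the polynomial has the form $\sum_i(\mathbf a_i^\top\xi\mathbf b_i)(\mathbf a_i'^\top\xi\mathbf b_i')$. Its mean over $\xi$ is $\sum_i\langle\mathbf a_i\otimes\mathbf b_i,\mathbf a'_i\otimes\mathbf b'_i\rangle$.

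Each vector $\mathbf a_i\otimes\mathbf b_i$ or $\mathbf a_i'\otimes\mathbf b_i'$ is obtained from $\mathbf e_i\otimes\mathbf e_i$ by applying $r-1$ Gaussian matrices and some of the $D_a$. We have $\tilde{\mathbb E}\|B\mathbf u\|^2\le\|B\|^2\tilde{\mathbb E}\|\mathbf u\|^2$ for a constant matrix $B$, and the $D_a$ preserve norms. By Cauchy–Schwarz and (G1), each mean therefore has expected value at most $CN^r$. Thus
$$\mathbb E\operatorname{val}\Big(\sum_iT_i^2\Big)\le CN^r+2^r\,\mathbb E\operatorname{val}\Big(\sum_iT_iT_i'\Big), \tag{8}$$
where the $T_i'$ use independent copies of the Gaussian matrices.

Put $\hat M=\sum_iM(T_i)\otimes M(T_i')$. The argument for (4), with vectors of degree at most $2(r-1)\ell$, gives $\operatorname{val}(\sum_iT_iT_i')\le(2N/\ell)^{r-1}\|\hat M\|$. Let $\boldsymbol\delta(\mathbf u)=(\delta_\pi(\mathbf u))_\pi$. By Wick's formula and Lemma 2,
$$\mathbb E\operatorname{tr}(\hat M\hat M^\top)^p=\sum_{\mathbf u}\Big[\boldsymbol\delta(\mathbf u)^\top(\Phi_+\Phi_-)^{\frac{r-1}2}\boldsymbol\delta(\mathbf u)\Big]^2\le\Gamma^{2(r-1)}\sum_{\mathbf u}\|\Lambda^{1/2}\boldsymbol\delta(\mathbf u)\|^2\,\|\Lambda^{-1/2}\boldsymbol\delta(\mathbf u)\|^2 .$$

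Suppose $\mathbf u$ has $v$ distinct labels, with multiplicities $2r_1,\dots,2r_v$. The first occurrence of each label opens a pair in every compatible pairing. Hence $c(\pi)$ varies by at most $p-v$ over these pairings, and the summand is at most
$$\omega^{p-v}\prod_j\big((2r_j-1)!!\big)^2\le\omega^{p-v}\prod_j(2r_j)!\,.$$
There are $(2p)!/\prod_j(2r_j)!$ sequences with given labels and multiplicities, and at most $2^p$ choices of multiplicities. The sum over $\mathbf u$ is therefore at most
$$(2p)!\,2^p\sum_v\frac{N^v}{v!}\,\omega^{p-v}\le(2p)!\,(2\omega)^pe^{N/\omega}\le\big(Cp(N+2p)\big)^p,$$
where we used $N/\omega\le3p$ and $\omega\le(N+2p)/(2p)$.

It follows that $\mathbb E\|\hat M\|\lesssim(N\ell)^{r/2}$. With (8),
$$\mathbb E\operatorname{val}(\Xi_r)^2\lesssim N^{r+1}+N^{3r/2}\ell^{1-r/2}.$$
The second term dominates because $\ell\le N$. ∎

### B. Proof of Lemma 5

We combine the comparison idea of Bandeira and van Handel [21] with an operator bound in the spirit of [26].

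By Wick's formula, $\mathbb E\operatorname{tr}(XX^\top)^p$ is a sum over pairings $\pi$ of the steps of a closed walk $i_1,j_1,i_2,\dots,j_p,i_1$. Paired steps must share their row index and their column index. These identifications divide the positions of the walk into $v=v(\pi)$ classes, each with one free label.

Fix the label of the initial class and a coordinate vector $\mathbf e$. There are $n_X$ such choices. We evaluate
$$\sum_{\text{other labels}}\mathbf e^\top B_{i_1j_1}B_{i_2j_1}^\top\cdots B_{i_1j_p}^\top\mathbf e$$
from left to right. At each time we hold a family of row vectors, indexed by the labels of the non-initial classes that have been entered and not yet left for the last time. We measure this family in the Euclidean norm.

- The first entrance to such a class applies a block row, such as $(B_{ij})_j$. Its norm is at most $V$.
- The last exit from such a class sums out its label by applying a block column. Its norm is at most $V$.
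- Any other step acts block diagonally, with norm at most $K$.

No step is both a first entrance and a last exit, because its partner joins the same two classes either earlier or later. There are thus $v-1$ steps of each of the first two kinds. The sum is at most $V^{2(v-1)}K^{2p-2(v-1)}$ in absolute value.

Let $h=\lceil V^2/K^2\rceil$, and let $G$ be an $h\times h$ standard Gaussian matrix. Wick's formula gives $\mathbb E\operatorname{tr}(GG^\top)^p=\sum_\pi h^{v(\pi)}$. Therefore, by (G1),
$$\mathbb E\operatorname{tr}(XX^\top)^p\le n_XK^{2p}\,\mathbb E\|G\|^{2p}\le n_X\big(CK\sqrt{h+p}\big)^{2p}.$$
Take $p=\lceil\log n_X\rceil$. ∎

### C. Proof of Lemma 7

By scaling we may assume $x=1$. We use the zonal polynomials $C_\kappa$, indexed by partitions $\kappa$ with at most $v$ rows. Write $(a)_\kappa=\prod_{(s,t)\in\kappa}\big(a-\frac{s-1}2+t-1\big)$, where $(s,t)$ is the cell in row $s$ and column $t$. We need three facts from [24, §§7.2–7.3].

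- $C_\kappa$ is homogeneous of degree $|\kappa|$, and positive on positive definite matrices.
- If $W$ is Wishart with $a\ge v$ degrees of freedom and scale $\Omega$, then $\mathbb EC_\kappa(W)=2^{|\kappa|}(a/2)_\kappa C_\kappa(\Omega)$.
- $\det(I+X)^j=\sum_\kappa\beta_\kappa C_\kappa(X)$, where $\beta_\kappa=(-1)^{|\kappa|}(-j)_\kappa/|\kappa|!$.

The coefficient $\beta_\kappa$ is zero if the first row of $\kappa$ is longer than $j$, and is positive otherwise. Also $(a/2)_\kappa>0$. Hence the polynomial
$$g(W)=\sum_{\kappa:\,\kappa_1\le j}\beta_\kappa\,b^{vj-|\kappa|}(1-b)^{|\kappa|}\,\frac{C_\kappa(W)}{2^{|\kappa|}(a/2)_\kappa}$$
is nonnegative on positive definite matrices. Its Wishart mean at scale $\Omega$ is $\det(bI+(1-b)\Omega)^j$. In particular, $g$ is a probability density with respect to the Wishart law of scale $I$.

Multiplying that Wishart law by $\exp(-\frac12\operatorname{tr}\Theta W)$ gives $\det(I+\Theta)^{-a/2}$ times the Wishart law of scale $(I+\Theta)^{-1}$. The law with density $g$ therefore has transform
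$$\det(I+\Theta)^{-a/2}\det\big(bI+(1-b)(I+\Theta)^{-1}\big)^j=\det(I+\Theta)^{-(a+2j)/2}\det(I+b\Theta)^j .$$
Its moments are finite because $g$ is a polynomial. ∎
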